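# A Characterization of Exact Augmenting Functions for Mixed Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented Lagrangian dual of a feasible and bounded mixed integer linear program (MIP) with integral data has no duality gap at some finite penalty coefficient if the augmenting function is a norm. With a squared norm, a gap may persist. We determine all augmenting functions that close the gap of every such problem with $m$ dualized equations. A function $\psi:\mathbb R^m\to\mathbb R_+$ with $\psi(0)=0$ does so if and only if, for every positive integer $q$, it is bounded below by a linear function plus a positive multiple of the distance to the lattice $q\mathbb Z^m$. Equivalently, it closes the gap on an explicit family of problems with one integer variable. We then fix one MIP with $n_1$ integer and $n_2\ge1$ continuous variables. For convex $\psi$ that are positive off the origin, we show that exactness is an affine transversal condition on at most $2^{n_1}$ polyhedra. Consequently, the quadratic penalty becomes exact after adding the absolute values of $\min\{m,\,n_2-1,\,2^{n_1}-1\}$ linear forms that depend on the problem, and this number is best possible.

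**Keywords** mixed integer linear programming; augmented Lagrangian duality; exact penalty functions; lattices

## 1 Introduction

Let

$$z^{\rm IP}:=\inf\{c^\top x : Ax=b,\ x\in X\}\tag{1}$$

be a mixed integer linear program (MIP) with $n_1$ integer variables, $n_2$ continuous variables and $m$ complicating equations $Ax=b$. Throughout, the data are integral, the problem is feasible, and $z^{\rm IP}$ is finite. The mixed integer linear set $X$ may be unbounded. An *augmenting function* is any $\psi:\mathbb R^m\to\mathbb R_+$ with $\psi(0)=0$. It defines the augmented Lagrangian dual (ALD)

$$z_\rho^{\rm LD+}(\psi):=\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in X}\{c^\top x+\lambda^\top(b-Ax)+\rho\,\psi(b-Ax)\}.\tag{2}$$

We call $\psi$ *exact* for (1) if $z_\rho^{\rm LD+}(\psi)=z^{\rm IP}$ for some finite $\rho>0$.

Boland and Eberhard [6] proved exactness of a class of convex functions when $X$ is finite. Feizollahi, Ahmed and Sun [11] proved that norms are exact for every MIP. More generally, they showed that $\psi$ is exact if it grows at least like a norm near the origin and stays above a positive constant elsewhere. They also gave a problem in three variables for which $\|\cdot\|_2^2$ is not exact.

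Subsequent papers enlarged the class of problems for which norms are exact, to convex quadratic [12], convex [4] and nonconvex [13, 16] mixed integer programs under various hypotheses. The general theory of augmented Lagrangians admits many functions, but it typically also requires $\psi$ to stay away from zero outside each neighborhood of the origin [7, 18]. Its necessary and sufficient criteria concern one problem at a time and are phrased through the value function or through local exactness [9, 16, 17].

We ask the converse of the question settled in [11]: *which augmenting functions are exact for all MIPs, and how much nonsmoothness does a particular MIP require?* To our knowledge, neither part has been studied. It turns out that both growth conditions of [11] can fail for a function that is always exact, and that the correct condition is arithmetic. Our contributions are the following.

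1. We show that $\psi$ is exact for all MIPs if and only if, for each positive integer $q$, there are $g\in\mathbb R^m$ and $\gamma>0$ with
$$\psi(u)\ge g^\top u+\gamma\operatorname{dist}(u,q\mathbb Z^m)\quad\text{for all }u.$$
No continuity or convexity is assumed. We give the analogous characterizations for pure integer programs and for asymptotically zero gap (Theorems 3 and 4).
2. Sufficiency rests on the exactness of a *periodic* penalty. At suitable multipliers, the $\ell_1$ norm of the residual can be replaced by its distance to $q\mathbb Z^m$ without changing the bound for any $\rho$. The period can be chosen of polynomial encoding length. At the level of the dual bound, it can alternatively be chosen independently of the objective and the right-hand sides (Theorems 1 and 2).
3. For a given MIP, let $\psi$ be convex and positive off the origin. We show that $\psi$ is exact if and only if a translate of $\operatorname{span}\partial\psi(0)$ meets each of at most $2^{n_1}$ polyhedra of multipliers (Theorem 5).
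4. For $n_2\ge1$, we show that the dimension of $\partial\psi(0)$ required of such a function in the worst case is exactly $\min\{m,n_2-1,2^{n_1}-1\}$ (Theorem 6). In an example with two binary variables, one absolute value repairs the quadratic penalty, but only if its coefficients have an irrational ratio.

Several ingredients have precedents. Bell and Shapiro [3] closed the Lagrangian gap of 0–1 programs by imposing congruences in the subproblem. The linear-plus-periodic behavior of integer programs goes back to group relaxations and Chvátal functions [5]. Eisenbrand and Rothvoss [10] give a recent form of it, from which we derive Theorem 2. The bound $2^{n_1}$ comes from the parity argument familiar from the theorem of Doignon, Bell and Scarf [8, 2, 19], and it also occurs in the optimality certificates of [1]. In smooth optimization, a multiplier supporting an exact quadratic penalty must be shared by all global minimizers [21, 9]. Theorem 5 contains the mixed integer counterpart of this fact. We use the exactness of norms from [11] and do not reprove it.

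Section 2 fixes notation and states the results that we use. Section 3 treats periodic penalties. Section 4 characterizes the functions that are exact for all MIPs. Section 5 studies convex functions on a given MIP.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_1$ norm, $e^i$ for the unit vectors, and $\operatorname{conv}$ and $\operatorname{ri}$ for convex hull and relative interior. A vector $x$ is split as $(x_I,x_C)$ into its integer and continuous parts, and $c$ and the columns of $A$ are split accordingly. For a positive integer $q$, put

$$d_q(u):=\min_{v\in q\mathbb Z^m}\|u-v\|=\sum_{i=1}^m\operatorname{dist}(u_i,q\mathbb Z).$$

Then $d_q(u)\le\min\{\|u\|,mq/2\}$, and $d_q(u)=\|u\|$ near the origin.

**Assumption 1** We have $X=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:Ex\le f\}$, the data $A,b,c,E,f$ are integral, and (1) is feasible with finite optimal value.

From now on, "MIP" means a problem that satisfies Assumption 1. A *pure IP* is an MIP with $n_2=0$.

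**Definition 1** (Lagrangian and relaxation). Let $L(x,\lambda):=c^\top x+\lambda^\top(b-Ax)$. We call $b-Ax$ the *residual* of $x$. The augmented Lagrangian relaxation has value

$$z_\rho^{\rm LR+}(\lambda;\psi):=\inf_{x\in X}\{L(x,\lambda)+\rho\,\psi(b-Ax)\}.$$

This value is nondecreasing in $\rho$ and is at most $z^{\rm IP}$. Its supremum over $\lambda$ is (2).

*Remark 1* By Meyer's theorem [15], the convex hull of a rational mixed integer linear set is a rational polyhedron. Hence $z^{\rm IP}$ is rational and attained. The LP relaxation of (1) has a finite value $z^{\rm LP}$. An optimal LP multiplier $\lambda_{\rm LP}$ for $Ax=b$ satisfies $L(x,\lambda_{\rm LP})\ge z^{\rm LP}$ on $X$.

**Proposition 1** [11, Proposition 8 and Theorem 5] *For every MIP the following hold.*

*(a) For each $\lambda\in\mathbb R^m$ there is $\rho>0$ with $z_\rho^{\rm LR+}(\lambda;\|\cdot\|)=z^{\rm IP}$.*

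*(b) If $\psi(u)\ge\gamma\min\{\|u\|,1\}$ for some $\gamma>0$ and all $u$, then there is $\rho>0$ with $z_\rho^{\rm LR+}(\lambda_{\rm LP};\psi)=z^{\rm IP}$.*

The next result is needed only for Theorem 2.

**Proposition 2** [10] *For every integral matrix $M$ there are a positive integer $q$ and a rational matrix $B$ with the following property. On each residue class modulo $q$ of integral vectors $\beta$, there is a rational affine map $t$ such that*
$$\operatorname{conv}\{x\text{ integral}:Mx\le\beta\}=\{x:Bx\le t(\beta)\}.$$

## 3 Periodic Augmenting Functions

The function $d_q$ does not penalize residuals in $q\mathbb Z^m$, however large they are. We show that it is nevertheless exact for a suitable $q$. The multiplier penalizes large residuals in some directions, and in the remaining directions the problem is itself periodic.

### 3.1 Replacing the Norm by a Periodic Function

Let $r^1,\dots,r^s$ be integral generators of the cone $\{r:Er\le0\}$, and set

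$$Y:=\{\lambda\in\mathbb R^m:(c-A^\top\lambda)^\top r^i\ge0,\ i=1,\dots,s\}.$$

Since $X+r^i\subseteq X$ and $L(\cdot,\lambda_{\rm LP})$ is bounded below on $X$, the polyhedron $Y$ contains $\lambda_{\rm LP}$.

**Lemma 1** *Let $\lambda\in\operatorname{ri}(Y)$. There are a lattice $\Gamma\subseteq\mathbb Z^m$, possibly of rank less than $m$, and a number $R$ such that:*

*(a) for all $x\in X$ and $h\in\Gamma$ there is $x'\in X$ with $Ax'=Ax+h$ and $L(x',\lambda)=L(x,\lambda)$;*

*(b) if $x\in X$ and $L(x,\lambda)\le z^{\rm IP}$, then $b-Ax$ is within distance $R$ of $\Gamma$.*

*Proof* Let $J:=\{i:(c-A^\top\lambda)^\top r^i=0\}$. Choose a maximal linearly independent subfamily of $\{Ar^i:i\in J\}$, and let $\Gamma$ be the lattice that it generates.

We claim that $\sum_{i\in J}k_iAr^i=0$ for some positive integers $k_i$. If not, Stiemke's theorem of the alternative gives $w$ with $w^\top Ar^i\le0$ for all $i\in J$, strictly for at least one $i$. Then $\lambda+\epsilon w\in Y$ for small $\epsilon>0$, whereas $\lambda-\epsilon w\notin Y$ for all $\epsilon>0$. This contradicts $\lambda\in\operatorname{ri}(Y)$.

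Every $h\in\Gamma$ is an integer combination of the vectors $Ar^i$, $i\in J$. Adding a multiple of the relation just found makes all coefficients nonnegative. Thus $h=Ar$, where $r$ is a nonnegative integer combination of the $r^i$, $i\in J$. The point $x'=x+r$ proves (a).

The polyhedron $\{x:Ex\le f,\ L(x,\lambda)\le z^{\rm IP}\}$ is the sum of a polytope and its recession cone, and this cone is generated by $\{r^i:i\in J\}$. The residuals of its points therefore lie within a bounded distance of $\operatorname{span}\Gamma$, and hence of $\Gamma$. This proves (b). $\square$

**Theorem 1** *Consider an MIP and let $\lambda\in\operatorname{ri}(Y)$. There is a positive integer $q$ such that*

$$z_\rho^{\rm LR+}(\lambda;d_q)=z_\rho^{\rm LR+}(\lambda;\|\cdot\|)\quad\text{for all }\rho>0.\tag{3}$$

*In particular, there is $\kappa>0$ with*

$$L(x,\lambda)+\kappa\,d_q(b-Ax)\ge z^{\rm IP}\quad\text{for all }x\in X.\tag{4}$$

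*Proof* Take $\Gamma$ and $R$ from Lemma 1, and let $\ell$ be the rank of $\Gamma$. Form a nonsingular integral matrix $H$ whose first $\ell$ columns are the chosen basis of $\Gamma$ and whose other columns are unit vectors. Choose an integer

$$\tau>\max\{\|H^{-1}v\|_\infty:\|v\|\le2R\},$$

and put $q:=\tau|\det H|$. By Cramer's rule, $H^{-1}v\in\tau\mathbb Z^m$ for all $v\in q\mathbb Z^m$.

Let $x\in X$ satisfy $L(x,\lambda)\le z^{\rm IP}$. Let $u$ be its residual, and let $h$ be a point of $\Gamma$ nearest to $u$. We claim that

$$\|u-h\|\le d_q(u).\tag{5}$$

Suppose that some $v\in q\mathbb Z^m$ has $\|u-v\|<\|u-h\|$. Since $\|u-h\|\le R$, we have $\|v-h\|\le2R$. The last $m-\ell$ coordinates of $H^{-1}h$ vanish. So the last $m-\ell$ coordinates of $H^{-1}v$ are multiples of $\tau$ of absolute value less than $\tau$, and they vanish too. As $H^{-1}v$ is integral, $v\in\Gamma$. This contradicts the choice of $h$ and proves (5).

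By Lemma 1(a), some $x'\in X$ has residual $u-h$ and $L(x',\lambda)=L(x,\lambda)$. Thus

$$L(x,\lambda)+\rho\,d_q(u)\ge L(x',\lambda)+\rho\|b-Ax'\|\ge z_\rho^{\rm LR+}(\lambda;\|\cdot\|).$$

For $x\in X$ with $L(x,\lambda)>z^{\rm IP}$, the first expression is trivially at least the last. This gives "$\ge$" in (3), and "$\le$" follows from $d_q\le\|\cdot\|$. Finally, (4) follows from (3) and Proposition 1(a). $\square$

*Remark 2* The triple $(\lambda,q,\kappa)$ in (4) can be chosen with encoding length polynomial in that of (1). The size estimates for rational polyhedra and integer programs [20, Chapters 10 and 17] give polynomial size for each $r^i$, for a point $\lambda\in\operatorname{ri}(Y)$, for $z^{\rm IP}$, and for the vertices of the polytope in Lemma 1. Hence $H$, $R$, $\tau$ and $q$ have polynomial size. By [12], the $\ell_\infty$ norm, and therefore the $\ell_1$ norm, closes the gap with a multiplier $\bar\lambda$ and a coefficient $\bar\rho$ of polynomial size. By (3), we may take $\kappa=\bar\rho+\|\lambda-\bar\lambda\|_\infty$.

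### 3.2 A Period Depending Only on the Matrices

The period in Theorem 1 depends on all the data. If we give up control of its size and of the multiplier, it can be made independent of $b$, $c$ and $f$.

**Theorem 2** *Fix $n_1$, $n_2$ and integral matrices $A$ and $E$. There is a positive integer $q$ such that $d_q$ is exact for (1) for all $b,c,f$ satisfying Assumption 1.*

*Proof* Let $N$ be a positive common multiple of the nonzero subdeterminants of the matrix obtained by stacking $A$ and $E$. For $u\in\mathbb Z^m$, let $X(u):=\{x\in X:b-Ax=u\}$. Fixing $x_I$ in $X(u)$ leaves a rational polyhedron in $x_C$. By Cramer's rule, each of its minimal faces contains a point of $N^{-1}\mathbb Z^{n_2}$. It is therefore the convex hull of its points in this lattice.

Consequently, in the coordinates $(x_I,Nx_C)$, the set $\operatorname{conv}X(u)$ is the integer hull of a linear system with right-hand side $N(b-u,\,u-b,\,f)$. The matrix of this system is integral and depends only on $A$ and $E$. Let $q$ be given by Proposition 2 for this matrix. For fixed $b$ and $f$ we obtain, in the original coordinates, a rational matrix $B$ and a rational affine map $t$ with

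$$\operatorname{conv}X(u)=\{x:Bx\le t(u)\}\quad\text{for all }u\in q\mathbb Z^m.$$

The polyhedron $P:=\{x:Bx\le t(b-Ax)\}$ contains all these sets, and $P\cap\{x:Ax=b\}=\operatorname{conv}X(0)$. LP duality gives a rational $\lambda$ with $L(x,\lambda)\ge z^{\rm IP}$ on $P$. Hence

$$\min\{L(x,\lambda):Ax+qk=b,\ x\in X,\ k\in\mathbb Z^m\}=z^{\rm IP}.$$

Up to scaling and shifting its objective, this problem is an MIP. Proposition 1(a), with multiplier zero, gives $\rho$ such that $L(x,\lambda)+\rho\|b-Ax-qk\|\ge z^{\rm IP}$ for all $x\in X$ and $k\in\mathbb Z^m$. Minimizing over $k$ completes the proof. $\square$

## 4 Functions That Are Exact for All MIPs

In this section $m$ is fixed, and all problems have $m$ dualized equations.

### 4.1 A Hardest Family of Problems

For a positive integer $q$ and a set $S\subseteq\{1,\dots,m\}$, consider

$$\begin{aligned}\min\quad&\sum_{i\in S}t_i\\ \text{s.t.}\quad&-y=0,\\ &t_i\ge qk_i-y_i,\quad t_i\ge y_i-qk_i-q\qquad(i\in S),\\ &y\in\mathbb R^m,\quad t\in\mathbb R^S,\quad k\in\mathbb Z^S.\end{aligned}\tag{6}$$

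The equations $-y=0$ are dualized, so the residual is $y$. For fixed $y$, the least possible value of $t_i$ is $-\operatorname{dist}(y_i,q\mathbb Z)$, attained at $k_i=\lfloor y_i/q\rfloor$. Thus $z^{\rm IP}=0$ and

$$z_\rho^{\rm LR+}(\lambda;\psi)=\inf_{u\in\mathbb R^m}\Big\{\lambda^\top u+\rho\,\psi(u)-\sum_{i\in S}\operatorname{dist}(u_i,q\mathbb Z)\Big\}.\tag{7}$$

We denote (6) by $T_{q,i}$ when $S=\{i\}$, and by $T_q$ when $S=\{1,\dots,m\}$. The duality gap of $T_q$ is

$$\sigma_q(\rho;\psi):=\inf_{\mu\in\mathbb R^m}\ \sup_{u\in\mathbb R^m}\{d_q(u)-\mu^\top u-\rho\,\psi(u)\}.$$

**Proposition 3** *For every MIP there are a positive integer $q$ and $\kappa>0$ such that, for all augmenting functions $\psi$ and all $\rho>0$,*

$$z^{\rm IP}-z_{\kappa\rho}^{\rm LD+}(\psi)\le\kappa\,\sigma_q(\rho;\psi).$$

*Proof* Take $\lambda,q,\kappa$ from (4). For $\mu\in\mathbb R^m$ and $x\in X$ with residual $u$,

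$$L(x,\lambda+\kappa\mu)+\kappa\rho\,\psi(u)\ge z^{\rm IP}-\kappa\big(d_q(u)-\mu^\top u-\rho\,\psi(u)\big).$$

Take the infimum over $x$ and then the supremum over $\mu$. $\square$

### 4.2 The Characterization

**Theorem 3** *For $\psi:\mathbb R^m\to\mathbb R_+$ with $\psi(0)=0$, the following are equivalent.*

*(a) $\psi$ is exact for every MIP.*

*(b) $\psi$ is exact for all the problems $T_{q,i}$, each of which has one integer variable.*

*(c) For every positive integer $q$ there are $g\in\mathbb R^m$ and $\gamma>0$ such that*

$$\psi(u)\ge g^\top u+\gamma\,d_q(u)\quad\text{for all }u\in\mathbb R^m.\tag{8}$$

*If these hold, then for every MIP the supremum in (2) is attained for all large $\rho$.*

*Proof* Clearly (a) implies (b).

Assume (b) and fix $q$. For each $i$, let $\rho_i$ close the gap of $T_{q,i}$. The function of $\lambda$ in (7) is an infimum of affine functions, so it is upper semicontinuous. Taking $u=\pm e^j$ shows that it is at most

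$$\rho_i\max_{j}\max\{\psi(e^j),\psi(-e^j)\}-\|\lambda\|_\infty.$$

Its supremum, which is zero, is therefore attained at some $\lambda^i$. This means that

$$(\lambda^i)^\top u+\rho_i\psi(u)\ge\operatorname{dist}(u_i,q\mathbb Z)\quad\text{for all }u.$$

Summing over $i$ and dividing by $\sum_i\rho_i$ gives (8).

Assume (c) and consider any MIP. Take $\lambda,q,\kappa$ from (4), and then $g,\gamma$ from (8). Put $\rho:=\kappa/\gamma$. For $x\in X$ with residual $u$,

$$L(x,\lambda-\rho g)+\rho\,\psi(u)=L(x,\lambda)+\rho\big(\psi(u)-g^\top u\big)\ge L(x,\lambda)+\kappa\,d_q(u)\ge z^{\rm IP}.$$

This proves (a). The multiplier $\lambda-\rho g$ remains optimal for all larger penalty coefficients. $\square$

**Theorem 4** *Let $\psi:\mathbb R^m\to\mathbb R_+$ satisfy $\psi(0)=0$.*

*(a) $\psi$ is exact for every pure IP if and only if, for every positive integer $q$, there are $g$ and $\gamma>0$ such that the inequality in (8) holds on $\mathbb Z^m$.*

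*(b) $\lim_{\rho\to\infty}z_\rho^{\rm LD+}(\psi)=z^{\rm IP}$ for every MIP if and only if, for every positive integer $q$ and every $\epsilon>0$, there are $g$ and $\gamma>0$ with $\psi(u)\ge g^\top u+\gamma(d_q(u)-\epsilon)$ on $\mathbb R^m$.*

*Proof* If all variables in (6) are required to be integral, then (7) holds with the infimum taken over $\mathbb Z^m$. Moreover, all residuals of a pure IP lie in $\mathbb Z^m$. With these two observations, the proof of Theorem 3 gives (a).

The condition in (b) says that $\sigma_q(\rho;\psi)\to0$ as $\rho\to\infty$, for every $q$. It is necessary because $T_q$ is an MIP, and sufficient by Proposition 3. $\square$

The conditions simplify for convex functions and for bounded functions.

**Corollary 1** *(a) A convex augmenting function is exact for every MIP if and only if $\partial\psi(0)$ has nonempty interior.*

*(b) A bounded augmenting function is exact for every pure IP if and only if the following holds: whenever $u^k\in\mathbb Z^m$ and $\psi(u^k)\to0$, every positive integer divides $u^k$ for all large $k$.*

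*Proof* (a) Near the origin, (8) reads $\psi(u)\ge g^\top u+\gamma\|u\|$. For convex $\psi$ this gives $g+\gamma[-1,1]^m\subseteq\partial\psi(0)$. Conversely, this inclusion gives the same inequality on all of $\mathbb R^m$, and hence (8) for every $q$.

(b) Boundedness forces $g=0$ in Theorem 4(a). On $\mathbb Z^m\setminus q\mathbb Z^m$ we have $1\le d_q\le mq/2$. So the condition says that $\psi$ is bounded away from zero on this set, for each $q$. $\square$

*Example 1* The function $\psi(u)=\|u\|_2^2+\max\{0,u_1,\dots,u_m\}$ is purely quadratic on an entire orthant, so Proposition 1(b) does not apply. Its subdifferential at the origin is a full-dimensional simplex. Hence it is exact for every MIP.

*Example 2* Define

$$\psi_1:=\sum_{q\ge1}2^{-q}d_q,\qquad\psi_2:=\sum_{j\ge1}4^{-j}d_{2^j}.$$

Both functions are bounded, Lipschitz, positive off the origin, and proportional to $\|u\|$ near the origin. Neither stays away from zero at infinity, because $\psi_1(k!\,e^1)\to0$ and $\psi_2(2^ke^1)\to0$.

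The function $\psi_1$ satisfies (8), so it is exact for every MIP. In contrast, $\psi_2$ leaves a gap of at least $1$ on $T_3$ for every $\rho$. Indeed, (7) equals $-\infty$ for $\lambda\ne0$, and for $\lambda=0$ it is at most $-1$ because $d_3(2^ke^1)=1$.

A variant shows that no finite list of problems can replace the family in Theorem 3(b). Given such a list, let $q$ be a common multiple of the periods from Theorem 1. Then $d_q+\psi_2$ is exact for every problem on the list. However, it is bounded and tends to zero along $q2^ke^1$. So it fails on $T_{q'}$ for every prime $q'$ that does not divide $2q$.

*Remark 3* Condition (c) of Theorem 3 also gives exactness in two larger classes, because (4) extends to them.

First, let $A$ and $b$ be rational with common denominator $N$. Apply Theorem 1 to $NAx=Nb$ and use $d_q(Nu)\le Nd_q(u)$.

Second, add $\frac12x^\top Qx$ to the objective and to $L$, with $Q$ integral and positive semidefinite, and assume that the resulting problem is feasible and bounded. Let the $r^i$ generate $\{r:Er\le0,\ Qr=0\}$. Then $Y$ is the set of multipliers for which $L(\cdot,\lambda)$ is bounded below on $\{x:Ex\le f\}$. It is nonempty because the continuous relaxation is bounded [12]. The proof of Lemma 1(a) is unchanged. For Lemma 1(b), let $w$ be orthogonal to $\Gamma$. Then $\lambda\pm\epsilon w\in Y$ for small $\epsilon>0$, so $w^\top(b-Ax)$ is bounded on the points of $X$ with $L(x,\lambda)\le z^{\rm IP}$. The proof of Theorem 1 now applies, with the exactness of norms taken from [12].

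### 4.3 The Role of the Multiplier

For a norm, every multiplier closes the gap. For the exact functions in Examples 1 and 2, the choice matters. If the multiplier is fixed at $\lambda_{\rm LP}$, the sufficient condition of [11] becomes necessary.

**Proposition 4** *Suppose that for every MIP there is $\rho>0$ with $z_\rho^{\rm LR+}(\lambda_{\rm LP};\psi)=z^{\rm IP}$. Then $\psi(u)\ge\gamma\min\{\|u\|,1\}$ for some $\gamma>0$ and all $u$.*

*Proof* For $i\in\{1,\dots,m\}$ and $s\in\{-1,1\}$, dualize $-y=0$ in

$$\min\{t:-y=0,\ t\ge-1,\ t\ge-sy_i-4k,\ 0\le2k\le1,\ k\in\mathbb Z\}.$$

Integrality forces $k=0$, so $z^{\rm IP}=0$. In the LP relaxation, $k=1/2$ and $t=-1$ satisfy the inequalities for all small $y$. Hence the only optimal LP multiplier is $\lambda_{\rm LP}=0$. The hypothesis gives $\rho\,\psi(u)\ge\min\{su_i,1\}$ for all $u$. Taking the largest $\rho$ over the $2m$ choices of $(i,s)$ yields $\rho\,\psi(u)\ge\min\{\|u\|_\infty,1\}$. $\square$

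## 5 Convex Augmenting Functions for a Given MIP

By Corollary 1, a convex function that is exact for all MIPs must be nonsmooth along every line through the origin. A single MIP may need much less. In this section we fix the MIP and make the following assumption.

**Assumption 2** The function $\psi:\mathbb R^m\to\mathbb R_+$ is convex, $\psi(0)=0$, and $\psi(u)>0$ for $u\ne0$.

Put $V_\psi:=\operatorname{span}\partial\psi(0)$. Since $0\in\partial\psi(0)$, this is also the affine hull of $\partial\psi(0)$. It is the $\mathcal V$-space of [14]. For $u\perp V_\psi$, the directional derivative $\psi'(0;u)$ is zero.

### 5.1 A Transversal Criterion

Call $a\in\mathbb Z^{n_1}$ an *optimal assignment* if $a=x_I$ for some optimal solution $x$ of (1). For such $a$, let $X_a:=\{x\in X:x_I=a\}$ and

$$D(a):=\{\lambda\in\mathbb R^m:L(x,\lambda)\ge z^{\rm IP}\text{ for all }x\in X_a\}.$$

This is the nonempty polyhedron of optimal multipliers of the LP obtained by fixing $x_I=a$.

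Let $\Pi$ be the convex hull of the optimal assignments. It is a polyhedron by Meyer's theorem. By taking convex combinations of optimal solutions, we see that for each $a'\in\Pi$ there is a real vector $x'$ with

$$x'_I=a',\quad Ex'\le f,\quad Ax'=b,\quad c^\top x'=z^{\rm IP}.\tag{9}$$

In particular, all integer points of $\Pi$ are optimal assignments.

**Definition 2** (Principal faces). A face of $\Pi$, possibly $\Pi$ itself, is *principal* if it is inclusion-maximal among the faces whose relative interior contains an integer point.

Let $F_1,\dots,F_\nu$ be the principal faces. Choose integer points $a^j\in\operatorname{ri}(F_j)$, and put $D_j:=D(a^j)$.

**Lemma 2** *We have $\nu\le2^{n_1}$. For every optimal assignment $a$ there is $j$ with $D_j\subseteq D(a)$.*

*Proof* Suppose $a^i\equiv a^j\pmod2$. Their midpoint is an integer point in the relative interior of some face $F$. This face contains $a^i$ and $a^j$, and hence contains $F_i$ and $F_j$. Maximality gives $F_i=F=F_j$. Thus $\nu\le2^{n_1}$.

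An optimal assignment $a$ lies in the relative interior of some face, and therefore lies in some $F_j$. Write $a^j=\theta a+(1-\theta)a'$ with $a'\in F_j$ and $0<\theta<1$, and take $x'$ as in (9). If $x\in X_a$, then $\theta x+(1-\theta)x'\in X_{a^j}$. For $\lambda\in D_j$ it follows that $\theta L(x,\lambda)+(1-\theta)z^{\rm IP}\ge z^{\rm IP}$. Hence $\lambda\in D(a)$. $\square$

The same argument shows that $D_j$ does not depend on the choice of $a^j$.

**Lemma 3** *There is $\delta>0$ such that $x_I$ is an optimal assignment whenever $x\in X$, $\|b-Ax\|\le\delta$ and $c^\top x\le z^{\rm IP}+\delta$.*

*Proof* Consider the real triples $(a,u,t)$ for which some real $x$ satisfies $x_I=a$, $Ex\le f$, $b-Ax=u$ and $c^\top x\le z^{\rm IP}+t$. They form a rational polyhedron, which we write as $Ba+B'(u,t)\le\beta$ with $B$ and $\beta$ integral. Choose $\delta>0$ so that $\|B'(u,\delta)\|_\infty<1$ whenever $\|u\|\le\delta$. For $x$ as in the statement, integrality gives $Bx_I\le\beta$. So $(x_I,0,0)$ belongs to the polyhedron, as required. $\square$

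**Theorem 5** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\psi$ is exact for (1).*

*(b) There are no points $x^j\in X_{a^j}$, $j=1,\dots,\nu$, whose residuals are orthogonal to $V_\psi$ and sum to zero, and whose average cost is less than $z^{\rm IP}$.*

*(c) Some translate of $V_\psi$ meets each of $D_1,\dots,D_\nu$.*

*Proof* Fix optimal solutions $\bar x^j\in X_{a^j}$.

(a)⇒(b). Suppose such points $x^j$ exist, with residuals $u^j$ and average cost $z^{\rm IP}-\eta$, where $\eta>0$. For $0<t<1$, the point $\bar x^j+t(x^j-\bar x^j)$ lies in $X$ and has residual $tu^j$. When the augmented Lagrangian is averaged over these $\nu$ points, the terms containing the multiplier cancel. Hence

$$z_\rho^{\rm LD+}(\psi)\le z^{\rm IP}-t\eta+\frac\rho\nu\sum_j\psi(tu^j).$$

Since $u^j\perp V_\psi$, the last term is $o(t)$ as $t\downarrow0$. Thus the gap is positive for every $\rho$.

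(b)⇒(c). By (b), the linear program

$$\min\Big\{\sum_jc^\top x^j:\ x^j\in X_{a^j},\ \ b-Ax^j\in V_\psi^\perp\ \ (j=1,\dots,\nu),\ \ \sum_j(b-Ax^j)=0\Big\}$$

has value $\nu z^{\rm IP}$, attained at $(\bar x^j)_j$. LP duality gives $\lambda\in\mathbb R^m$ and $v^j\in V_\psi$ with

$$\sum_j\ \inf_{x\in X_{a^j}}L(x,\lambda+v^j)=\nu z^{\rm IP}.$$

Evaluating at $\bar x^j$ shows that each summand is at most $z^{\rm IP}$. So each equals $z^{\rm IP}$, and $\lambda+v^j\in D_j$.

(c)⇒(a). Take $\lambda^j\in D_j$ with $\lambda^j-\lambda^1\in V_\psi$, and take $g\in\operatorname{ri}\partial\psi(0)$. For large $\kappa$, all the vectors $g+(\lambda^j-\lambda^1)/\kappa$ lie in $\partial\psi(0)$. With $\lambda:=\lambda^1-\kappa g$, this gives

$$\lambda^\top u+\kappa\,\psi(u)\ge(\lambda^j)^\top u\quad\text{for all }u\text{ and }j.\tag{10}$$

Take $\delta$ from Lemma 3, and choose $0<\delta'\le\delta$ with $\|\lambda\|_\infty\delta'\le\delta$. Let $x\in X$ have residual $u$, and let $\rho\ge\kappa$. We distinguish three cases.

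1. If $x_I$ is an optimal assignment, choose $j$ with $D_j\subseteq D(x_I)$. By (10), $L(x,\lambda)+\rho\,\psi(u)\ge L(x,\lambda^j)\ge z^{\rm IP}$.
2. If $x_I$ is not an optimal assignment and $\|u\|\le\delta'$, then $c^\top x>z^{\rm IP}+\delta$. Hence $L(x,\lambda)\ge z^{\rm IP}$.
3. By Assumption 2, there is $\eta>0$ with $\psi(u)\ge\eta\|u\|$ whenever $\|u\|\ge\delta'$. For such $u$,
$$L(x,\lambda)+\rho\,\psi(u)\ge z^{\rm LP}+\big(\rho\eta-\|\lambda-\lambda_{\rm LP}\|_\infty\big)\|u\|.$$
This is at least $z^{\rm IP}$ once $\rho$ exceeds a threshold that does not depend on $x$.

Therefore $z_\rho^{\rm LR+}(\lambda;\psi)=z^{\rm IP}$ for all large $\rho$. $\square$

*Remark 4* In [11, Example 1], we have $\Pi=[0,1]$, and the two multiplier sets are $(-\infty,-1]$ and $[1,\infty)$. The gap there is established by averaging two slightly infeasible points, as in our proof of (a)⇒(b). Theorem 5 shows that, under Assumption 2, such averaging is the only obstruction to exactness.

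### 5.2 The Least Amount of Nonsmoothness

Let $k^*$ be the least dimension of $V_\psi$ among the functions that satisfy Assumption 2 and are exact for the given MIP. To determine how large $k^*$ can be, we first show that the sets $D_j$ are subject to no restriction.

**Proposition 5** *Let $\Pi\subseteq\mathbb R^{n_1}$ be a nonempty polytope with integral vertices and $\nu$ principal faces. Let $D_1,\dots,D_\nu\subseteq\mathbb R^m$ be nonempty rational polyhedra. There is an MIP with $n_2=m+1$ whose optimal assignments are the integer points of $\Pi$ and whose multiplier sets are $D_1,\dots,D_\nu$.*

*Proof* The set

$$Q_j:=\{(y,t)\in[-1,1]^{m+1}:t+\lambda^\top y\ge0\text{ for all }\lambda\in D_j\}$$

is a rational polytope containing the origin. Let $P$ be the convex hull of $\Pi\times\{0\}$ and the sets $\{a^j\}\times Q_j$. Let $X$ consist of the points $(a,y,t)\in P$ with $a$ integral. We minimize $t$ and dualize $-y=0$.

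Let $a$ be an integer point in the relative interior of a face $F$ of $\Pi$. A convex combination with first block $a$ uses only points whose first block lies in $F$. If $a^j\in F$, then $F_j\subseteq F$, and so $F=F_j$ by maximality. Thus the slice of $P$ over $a$ is $\{0\}$ if $F$ is not principal. It is contained in $Q_j$ if $F=F_j$, and it equals $Q_j$ if $a=a^j$.

On $Q_j$, the equation $y=0$ forces $t\ge0$. Hence $z^{\rm IP}=0$, and every integer point of $\Pi$ is an optimal assignment. Finally, $D(a^j)=\{\lambda:t+\lambda^\top y\ge0\text{ on }Q_j\}$, which equals $D_j$ by the separation theorem. $\square$

**Theorem 6** *For every MIP, $k^*$ is the least dimension of an affine subspace that meets all of $D_1,\dots,D_\nu$. It is attained by a function of the form*

$$\psi(u)=\|u\|_2^2+\sum_{i=1}^{k^*}|(w^i)^\top u|.\tag{11}$$

*If $n_2=0$, then $k^*=0$. If $n_2\ge1$, then*

$$k^*\le\min\{m,\,n_2-1,\,\nu-1\}\le\min\{m,\,n_2-1,\,2^{n_1}-1\}.\tag{12}$$

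*For all $m,n_2\ge1$ and every nonempty polytope $\Pi$ with integral vertices, the first inequality is an equality for some MIP with these parameters. For $\Pi=[0,1]^{n_1}$, so is the second.*

*Proof* For a function of the form (11), $V_\psi$ is the span of the vectors $w^i$. Thus every subspace occurs as $V_\psi$, and the first two assertions follow from Theorem 5.

Clearly $k^*\le m$. Taking the affine hull of one point from each $D_j$ gives $k^*\le\nu-1$. For $x\in X_{a^j}$ and an optimal solution $\bar x^j\in X_{a^j}$,

$$L(x,\lambda)-z^{\rm IP}=(c_C-A_C^\top\lambda)^\top(x_C-\bar x^j_C).$$

Hence membership in $D_j$ depends only on $A_C^\top\lambda$. If $A_C$ has rank $n_2$, which includes the case $n_2=0$, then a solution of $A_C^\top\lambda=c_C$ lies in every $D_j$, and $k^*=0$. Otherwise the column space of $A_C$ has dimension at most $n_2-1$. It meets each $D_j$, since orthogonal projection onto it preserves $A_C^\top\lambda$. Together with Lemma 2, this proves (12).

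For sharpness, let $k:=\min\{m,n_2-1,\nu-1\}$. If $k=0$, any MIP with the given parameters will do. If $k\ge1$, apply Proposition 5 in $\mathbb R^k$ to singletons $D_j$, of which $k+1$ are affinely independent. Then add $m-k$ trivial equations and $n_2-k-1$ continuous variables fixed at zero. The multiplier sets become $D_j\times\mathbb R^{m-k}$, and an affine subspace meeting all of them has dimension at least $k$. Finally, the principal faces of $[0,1]^{n_1}$ are its $2^{n_1}$ vertices. $\square$

**Corollary 2** *The function $\|\cdot\|_2^2$ is exact for an MIP if and only if $\bigcap_jD_j\ne\emptyset$. This holds if $n_2\le1$ or if $\operatorname{ri}(\Pi)$ contains an integer point, and in particular if the optimal assignment is unique. Conversely, every nonempty polytope with integral vertices and no integer point in its relative interior is the set $\Pi$ of an MIP with $m=1$ and $n_2=2$ for which $\|\cdot\|_2^2$ is not exact.*

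*Proof* Here $V_\psi=\{0\}$. The principal faces cover all integer points of $\Pi$, so $\nu=1$ holds exactly when $\Pi$ itself is principal. Now apply Theorems 5 and 6. $\square$

The vectors in (11) cannot always be chosen rational.

*Example 3* Apply Proposition 5 with $\Pi=[0,1]^2$, $m=3$ and the four lines

$$D_1=\{(0,s,0)\},\quad D_2=\{(1,s,s)\},\quad D_3=\{(2,s,2s)\},\quad D_4=\{(s,s,2)\}\qquad(s\in\mathbb R).$$

This gives an MIP with two binary variables, four continuous variables and integral data. No point lies on all four lines.

Suppose a line meets $D_1,D_2,D_3$ at parameters $s_1,s_2,s_3$. The second intersection point is the midpoint of the other two, which forces $s_1=s_2=s_3=:s$. The line is therefore $\{(\tau,s,\tau s):\tau\in\mathbb R\}$, and it meets $D_4$ exactly when $s^2=2$.

By Theorem 5, the function $\|u\|_2^2+|w^\top u|$ is exact for this problem if and only if $w$ is a nonzero multiple of $(1,0,\sqrt2)$ or $(1,0,-\sqrt2)$.

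## 6 Conclusions and final remarks

For feasible and bounded MIPs with integral data, we have described all augmenting functions that always close the duality gap at a finite penalty coefficient. Up to linear terms and positive factors, they are the functions that dominate every periodic distance $d_q$. The earlier sufficient condition of [11] is necessary when the multiplier is fixed at the LP optimum, but not when it is optimized. For a single MIP and a convex function that is positive off the origin, exactness depends only on the span of the subdifferential at the origin. The dimension required of this span is bounded, sharply, in terms of the lattice geometry of the optimal assignments.

These are existence results. The vectors in (11) are defined through the optimal solutions of the MIP, and we have given no procedure for finding them. It would be useful to know whether they can be generated one at a time from the obstructions in Theorem 5(b), so that an algorithm adds nonsmooth terms only when they are needed. It also remains open how small the uniform period in Theorem 2 can be.
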